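\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Simpler Kernel Matrix Sums via Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Backurs, Indyk, Musco and Wagner that the entries of an $n\times n$
kernel matrix can be summed to relative error $\eps$ in time sublinear in $n$, given a fast data
structure for kernel density estimation (KDE).

We give a proof in two short steps. One application of Cauchy--Schwarz shows that a block formed by
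about $\sqrt n$ random rows and as many \emph{independent} random columns represents the whole
matrix. Standard importance sampling, with rough KDE answers as weights, then estimates the sum of
that block. The proof gives no special treatment to the diagonal and does not separate heavy rows
from light ones.

The resulting algorithm is also faster. If KDE with density threshold $\mu$ costs $O(d/\mu^p)$ per
point, it takes $O(dn^{1/2+p/(1+p)}\log^2 n/\eps^2)$ time. One additional step lowers this to
$\tilde O(dn^{(1+p)/2}/\eps^2)$, saving a factor $1/\eps^2$ over the bound of Shah, Silwal and Xu.
\end{abstract}

\section{Introduction}

A kernel $k:\R^d\times\R^d\to[0,1]$, such as the Gaussian $k(x,y)=\exp(-\|x-y\|^2)$, assigns a
similarity score to each pair of points. On a dataset $x_1,\dots,x_n$ these scores form the kernel
matrix $K_{i,j}=k(x_i,x_j)$, which for the usual kernels is positive semidefinite (PSD) with unit
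diagonal. Its total $s(K)=\sum_{i,j}K_{i,j}$ is a basic statistic of the data, and is the quantity
needed to compute kernel alignment.

Adding up the entries takes $O(dn^2)$ time. A KDE data structure does better by estimating a whole
row average at once, in time $O(d/(\mu^p\eps^2))$ when that average is at least $\mu$. For the
Gaussian kernel one can take $p=0.173+o(1)$ \citep{ckns}. Building on such structures,
\citet[Theorem~4]{bimw} proved that $s(K)$ can be approximated to relative error $\eps$, with
probability $1-1/n^{\Theta(1)}$, in time
\begin{equation}\label{eq:old}
O\Big(d\,n^{\frac{2+5p}{4+2p}}\log^2 n\,\big/\,\eps^{\frac{8+6p}{2+p}}\Big).
\end{equation}
For small $p$ this is less than the time needed to read the input. The purpose of this paper is to
give a short proof of that theorem.

\paragraph{Our results}
Under the same assumptions on the kernel, and with the same success probability, we obtain:
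\begin{enumerate}
\item An algorithm with running time $O(dn^{\frac12+\frac p{1+p}}\log^2 n/\eps^2)$
(Theorem~\ref{t:main}). This is within \eqref{eq:old} for every $p\ge0$ and every $\eps$. The whole
proof is contained in Sections~\ref{sec:block} and~\ref{sec:eval}, and its only tools are the
Cauchy--Schwarz, Chebyshev and Chernoff inequalities.
\item A variant with running time $O(dn^{\frac{1+p}2}\log^3 n/\eps^2)$ (Theorem~\ref{t:fast}). It
is not needed for \eqref{eq:old}. We include it to show that the simple approach also reaches the
best exponent of $n$ that we know of; see Table~\ref{tab:main}.
\end{enumerate}
Both algorithms return the median of $O(\log n)$ runs, each of which reads $O(\sqrt n/\eps^2)$
points. So does the algorithm of \citet{bimw}. Their theorem quotes $O(\sqrt n/\eps^2)$ as the total
number of points, but this has to be understood as the count for one run: at high probability the
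logarithmic factor cannot be avoided (Section~\ref{sec:lower}). Their separate result on the top
eigenvector is not treated here.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Running time & Gaussian kernel\\
\hline
\citet{bimw} & $dn^{\frac12+\frac{2p}{2+p}}/\eps^{4+\frac{2p}{2+p}}$ & $dn^{0.660}/\eps^{4.16}$\\
\citet{ssx} & $dn^{\frac12+\frac p2}/\eps^4$ & $dn^{0.587}/\eps^4$\\
Theorem~\ref{t:main} & $dn^{\frac12+\frac p{1+p}}/\eps^2$ & $dn^{0.648}/\eps^2$\\
Theorem~\ref{t:fast} & $dn^{\frac12+\frac p2}/\eps^2$ & $dn^{0.587}/\eps^2$\\
\hline
\end{tabular}
\caption{Time to estimate $s(K)$, with logarithmic factors omitted.}\label{tab:main}
\end{table}

\paragraph{Related work}
We know of two earlier proofs, and both start from a random \emph{principal} submatrix. Such a
sample overrepresents the diagonal, so only its off-diagonal part may be summed. \citet{bimw} bound
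the variance of that sum through a lemma on row sums of PSD matrices, an expansion of the second
moment, and a case distinction on the off-diagonal mass. They then use a hierarchy of KDE structures
to exclude each query point from its own density. Finally, they estimate heavy rows by KDE, sample
the light rows, and discard the lightest ones. \citet{ssx} improve the running time by a three-stage
algorithm that samples a principal submatrix, handles its heavy rows by KDE, and subsamples the light
remainder again. They also prove that $\Omega(\sqrt n/\eps^2)$ points must be read, for $\eps$ not
too small.

The ingredients we combine are known. Our block average is a two-sample U-statistic, familiar as the
cross term of the maximum mean discrepancy, where it is also viewed as an inner product of mean
feature vectors \citep{mmd}. Our use of Cauchy--Schwarz plays the role of the row sum lemma of
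\citet[Lemma~5]{bimw}. Sampling proportionally to an approximate size goes back to \citet{hh}, and
KDE has been used to supply sampling probabilities for kernel matrices by \citet{biksz} and
\citet{kdeformer}. We amplify the success probability by the median of means, as in \citet{ams}.

\paragraph{Our Techniques}
We make two changes to the earlier approach. First, we sample rows and columns independently and
with replacement. Every entry of the resulting block is a uniformly random entry of $K$, so there is
no diagonal to remove, and a single KDE structure on the columns serves all rows. The symmetry of
the block also reduces its second moment to one conditional expectation.

Second, we use KDE answers only to decide which rows to compute exactly. The error in those answers
then affects the variance of the estimate but not its mean. Constant accuracy is therefore enough,
and heavy and light rows are covered by the same formula.

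\section{Preliminaries}\label{sec:prelim}

We work in the setting of \citet{bimw}. The $n\ge2$ input points can be accessed by index, one kernel
value costs $O(d)$ time, and $p\ge 0$ is a constant. For a list $A$ of points, possibly with
repetitions, the \emph{density} at $y$ is $f_A(y)=\frac1{|A|}\sum_{a\in A}k(a,y)$.

\begin{definition}[Nice Kernel]\label{def:nice}
We call $k$ \emph{nice} if its values lie in $[0,1]$ and each of its kernel matrices is PSD with unit
diagonal.
\end{definition}

\begin{definition}[KDE with Exponent $p$]\label{def:kde}
We say that $k$ has \emph{KDE exponent} $p$ if, given a list $A$, a threshold $\mu$ and an accuracy
$\eta$, one can build in $O(d|A|/(\mu^p\eta^2))$ time a structure with query time
$O(d/(\mu^p\eta^2))$ whose answer $\hat f$ to any fixed query $y$ satisfies, with probability at
least $2/3$,
\[
\text{(i) } |\hat f-f_A(y)|\le\eta f_A(y)\ \text{ if } f_A(y)\ge\mu,
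\qquad\qquad
\text{(ii) } \hat f\le2\mu\ \text{ if } f_A(y)<\mu .
\]
\end{definition}

Condition (ii) is the usual convention that a small density is not reported as large.
\citet{bimw} write only (i) in their definition, and rely on this convention when they identify the
heavy rows. \citet{ssx} include it in the form of an additive error. For completeness,
Appendix~\ref{app:promise} shows that \eqref{eq:old} holds even without it.

Outside the appendix we only take $\eta=1/2$. The number $w=\max\{2\hat f,\mu\}$ then satisfies
\begin{equation}\label{eq:valid}
\max\{f_A(y),\mu\}\ \le\ w\ \le\ C\max\{f_A(y),\mu\}
\end{equation}
with $C=4$, with probability at least $2/3$. We call $w$ a \emph{weight} for $(A,y)$, and say that it
is \emph{valid} if \eqref{eq:valid} holds. We always take the median over $O(\log n)$ independent
structures, so that a weight is invalid with probability at most $n^{-c}$, for a constant $c$ as
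large as we wish. Preprocessing then takes $O(d|A|\mu^{-p}\log n)$ time, and each weight takes
$O(d\mu^{-p}\log n)$ time.

\section{Sublinear Time Kernel Sum by Importance Sampling}\label{sec:main}

Our algorithm draws a random block of $K$, computes a weight for each of its rows, and evaluates a
few rows chosen in proportion to their weights. We prove:

\begin{theorem}\label{t:main}
Let $K$ be the kernel matrix of $n$ points in $\R^d$ under a nice kernel (Def.~\ref{def:nice}) with
KDE exponent $p$ (Def.~\ref{def:kde}), and let $\eps\in(0,1)$ and $\delta\in(0,1/2)$. There is an
algorithm that reads $O(\sqrt n\log(1/\delta)/\eps^2)$ points, runs in time
\[
O\Big(d\,n^{\frac12+\frac p{1+p}}\log n\,\log(1/\delta)\big/\eps^2\Big),
\]
and returns a value in $(1\pm\eps)\,s(K)$ with probability at least $1-\delta$.
\end{theorem}

Taking $\delta=1/n^{\Theta(1)}$ gives \eqref{eq:old}, because
$\frac12+\frac p{1+p}\le\frac12+\frac{2p}{2+p}=\frac{2+5p}{4+2p}$ and $2\le\frac{8+6p}{2+p}$.

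\subsection{The Block Estimator}\label{sec:block}

We estimate the average entry $\alpha=s(K)/n^2$. Let $m$ be the smallest power of two with
$m\ge\sqrt n$. The diagonal of $K$ alone gives
\[
\alpha\ \ge\ 1/n\ \ge\ 1/m^2 .
\]
Draw $a_1,\dots,a_m,b_1,\dots,b_m$ independently and uniformly from the input, and let
$Z=\frac1{m^2}\sum_{i,j}k(a_i,b_j)$.

\begin{lemma}[A Random Block Suffices]\label{lem:block}
$\E[Z]=\alpha$ and $\E[Z^2]\le4\alpha^2$.
\end{lemma}

\begin{proof}
Each $k(a_i,b_j)$ has mean $\alpha$, so $\E[Z]=\alpha$. Since $K$ is PSD with unit diagonal, there
are unit vectors $\phi(x_i)$ with $k(x_i,x_j)=\langle\phi(x_i),\phi(x_j)\rangle$. Their mean $u$ has
$\|u\|^2=\alpha$, and $Z=\langle\frac1m\sum_i\phi(a_i),\frac1m\sum_j\phi(b_j)\rangle$. By
independence and Cauchy--Schwarz,
\[
\E[Z\mid a_1,b_1]
=\Big\langle\frac{\phi(a_1)+(m-1)u}m,\ \frac{\phi(b_1)+(m-1)u}m\Big\rangle
\le\Big(\frac1m+\sqrt\alpha\Big)^2\le4\alpha .
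\]
By symmetry, $\E[k(a_i,b_j)Z]$ is the same for all $i,j$. As $k\ge0$, it follows that
\[
\E[Z^2]=\E[k(a_1,b_1)\,Z]\le4\alpha\,\E[k(a_1,b_1)]=4\alpha^2.\qedhere
\]
\end{proof}

\subsection{Evaluating the Block Estimator}\label{sec:eval}

Let $A=(a_1,\dots,a_m)$ and let $f_j=f_A(b_j)$ be the average of row $j$ of the block. Thus
$Z=\frac1m\sum_jf_j$, and any one $f_j$ can be computed exactly in $O(dm)$ time.
Algorithm~\ref{alg:trial} computes only $t$ of them.

\begin{algorithm}[h]
\caption{One Trial}\label{alg:trial}
{\bfseries parameters}: $t=\lceil n^{p/(1+p)}\rceil$ and KDE threshold $\mu=t/n$.
\begin{algorithmic}[1]
\STATE Draw $a_1,\dots,a_m,b_1,\dots,b_m$ independently and uniformly from the input.
\STATE Compute a weight $w_j$ for each $(A,b_j)$, and let $\bar w=\frac1m\sum_jw_j$.
\STATE Draw $t$ independent indices $J$, each with $\Pr[J=j]=w_j/(m\bar w)$, and compute $f_J$ for each.
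\STATE {\bfseries return} the average $T$ of the $t$ values $\bar w\,f_J/w_J$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Assume $\eps\ge1/n$, since otherwise we can afford to add up all of $K$. For the analysis, replace
any invalid weight $w_j$ by the valid weight $\max\{f_j,\mu\}$. We account for this change below.

\smallskip\noindent\textbf{One trial.}
Fix the outcome of lines 1 and 2. Each value $\bar wf_J/w_J$ has mean $\frac1m\sum_jf_j=Z$ and lies
in $[0,\bar w]$, so its variance is at most $\bar wZ$. Also $\bar w\le C(Z+\mu)$ by
\eqref{eq:valid}. Hence $T$ has conditional mean $Z$ and conditional variance at most
\[
\frac{C(Z+\mu)Z}{t}\ \le\ CZ^2+\frac{CZ}{n}\ \le\ CZ^2+C\alpha Z .
\]
Lemma~\ref{lem:block} now gives $\E[T]=\alpha$ and
$\E[T^2]\le(1+C)\E[Z^2]+C\alpha^2\le(4+5C)\alpha^2$.

\smallskip\noindent\textbf{Amplification.}
A \emph{run} averages $O(1/\eps^2)$ independent trials. By Chebyshev's inequality, the average lies
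in $(1\pm\eps)\alpha$ with probability at least $7/8$. A run computes $O(m/\eps^2)=O(n^3)$ weights,
so with probability at least $7/8$ none of them was replaced. The actual run therefore succeeds with
probability at least $3/4$. By a Chernoff bound, $n^2$ times the median of $O(\log(1/\delta))$ runs
lies in $(1\pm\eps)s(K)$ with probability at least $1-\delta$.

\smallskip\noindent\textbf{Cost.}
A trial reads $2m$ points. Line 2 takes $O(dm\mu^{-p}\log n)$ time and line 3 takes $O(dmt)$ time.
Since $\mu^{-p}=(n/t)^p\le t$, each of the $O(\log(1/\delta)/\eps^2)$ trials takes
$O(dmt\log n)=O(dn^{\frac12+\frac p{1+p}}\log n)$ time.
\end{proof}

This completes the proof of the theorem of \citet{bimw}. The rest of the paper contains
complementary results.

\subsection{Samples Needed for High Probability}\label{sec:lower}

The factor $\log(1/\delta)$ in the sample size is necessary. This follows from the planted cluster
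example of \citet[Theorem~7]{bimw} once we keep track of the failure probability.

\begin{claim}
Let $k$ be nice, with $k(x,y)\to0$ as $\|x-y\|\to\infty$, let $n$ be large, and let $\delta\le1/4$.
If an algorithm reads at most $q\le n/2$ points and approximates $s(K)$ within a factor $2$ with
probability at least $1-\delta$, then $q=\Omega(\sqrt n\log(1/\delta))$.
\end{claim}

\begin{proof}
Take points so far apart that $s(K)\le2n$. On this input the output is at most $4n$ with probability
at least $1-\delta$. Now overwrite a uniformly random set of $\ell=\lceil3\sqrt n\rceil$ positions
with copies of one point. Then $s(K)\ge9n$, so an output of at most $4n$ is wrong. For fixed coins of
the algorithm, the random set avoids all positions read on the first input with probability at least
$(1-2\ell/n)^q$, and in that case the output is unchanged. Thus
$\delta\ge(1-\delta)e^{-O(q/\sqrt n)}$.
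\end{proof}

\section{Faster Kernel Sum by Random Halving}\label{sec:fast}

Algorithm~\ref{alg:trial} evaluates $t$ rows because a weight says little about a row whose average
is below $\mu$. We now discard random halves of such a row until either its average is large enough
for KDE or a single entry is left. After that, one exact evaluation per trial is enough. The idea of
gaining speed by subsampling the light part a second time is due to \citet{ssx}, and KDE structures
on a binary tree of sublists appear in \citet{bimw} and \citet{biksz}.

\begin{theorem}\label{t:fast}
Theorem~\ref{t:main} also holds with running time
$O\big(dn^{\frac{1+p}2}\log^2n\,\log(1/\delta)/\eps^2\big)$.
\end{theorem}

\begin{proof}
Only the trial changes. Sample as before and set $\mu=1/m$. The \emph{segments} of $A$ are $A$
itself, its two halves, their halves, and so on down to single points. Preprocess every segment for
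KDE. Then, independently for each $j$, start from $B=A$ and do the following:
\begin{quote}
While $|B|>1$ and the weight for $(B,b_j)$ is at most $C\mu$, replace $B$ by one of its two halves,
chosen by a fair coin.
\end{quote}
Let $g_j=f_B(b_j)$ for the final $B$. If $|B|=1$, compute $g_j$ and set $w_j=g_j$. Otherwise let
$w_j$ be the weight that ended the loop. Let $\bar w=\frac1m\sum_jw_j$, draw one index $J$ with
probability proportional to $w_J$, compute $g_J$, and return $T=\bar wg_J/w_J$. If $\bar w=0$, return
$T=0$. There are $O(\log m)$ levels of segments, so the trial takes $O(dm^{1+p}\log^2n)$ time.

For the analysis, fix the sample and the weights of all $O(m^2)$ pairs $(B,b_j)$, whether or not they
are requested. As before, we may take them to be valid. We need three facts.
\begin{enumerate}
\item $\E[g_j]=f_j$, because the density of a segment is the mean of the densities of its halves.
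\item $\Var[g_j]\le2C\mu f_j$. If the loop stops at $A$, then $g_j$ is constant. Otherwise the final
segment is half of a segment with density at most $C\mu$, and so $0\le g_j\le2C\mu$.
\item $g_j\le w_j\le Cg_j$. This is clear if $|B|=1$. Otherwise $w_j>C\mu$, so \eqref{eq:valid}
forces $\max\{g_j,\mu\}=g_j$.
\end{enumerate}
By the first two facts, $G=\frac1m\sum_jg_j$ has conditional mean $Z$ and conditional variance at
most $2C\mu Z/m\le2C\alpha Z$. Lemma~\ref{lem:block} gives $\E[G]=\alpha$ and
$\E[G^2]\le(4+2C)\alpha^2$. Over the choice of $J$, the value $T$ has mean $G$, and
$0\le T\le\bar w\le CG$ by the third fact. Hence $\E[T]=\alpha$ and
$\E[T^2]\le C\,\E[G^2]=O(\alpha^2)$. The amplification step of Theorem~\ref{t:main} finishes the
proof.
\end{proof}

\section{Conclusion}

The sublinear time kernel sum theorem follows from a second moment bound for an independently
sampled block, together with importance sampling of its rows. Positive semidefiniteness is used only
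in Lemma~\ref{lem:block}, and KDE is needed only to constant accuracy. The running time of
Theorem~\ref{t:fast} exceeds the number of points read by a factor of $\tilde O(dn^{p/2})$. We do not
know whether the factor $n^{p/2}$ can be removed for the Gaussian kernel.

\appendix

\section{KDE with Arbitrary Answers Below the Threshold}\label{app:promise}

Like the earlier proofs, ours assumes that KDE does not report a small density as large. Here we show
that a structure with no such guarantee can be converted into one that yields valid weights. We adapt
the tree walk that \citet{biksz} use to sample a neighbor in a kernel graph.

\begin{lemma}\label{lem:promise}
Suppose that Definition~\ref{def:kde} holds with condition (i) only, and let $|A|=m=2^h$ with
$h\ge1$. After $O(dm\mu^{-p}h^4)$ preprocessing time, for any fixed $y$ one can compute in
$O(d\mu^{-p}h^4)$ time a number $w$ that satisfies \eqref{eq:valid} with $C=960$, with probability at
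least $2/3$.
\end{lemma}

\begin{proof}
Write $f=f_A(y)$, $S(B)=|B|f_B(y)$ and $\gamma=1/(2h)$. For each segment $B$ with halves $L$ and $R$,
build structures on $B$ and on the concatenation of $B$ with a second copy of $L$. Use threshold
$\mu/3$ and accuracy $\gamma/5$, and take medians to reduce each failure probability to $1/(100m)$.
With probability at least $0.98$, all their answers at $y$ satisfy (i). Fix such answers.

If $f_B(y)\ge\mu/2$, both lists have density at least $\mu/3$. The ratio of their sums is
$1+S(L)/S(B)\le2$, so the two answers give an estimate $\rho_B$ of $S(L)/S(B)$ with additive error at
most $\gamma$. For other segments $\rho_B$ may be arbitrary. In all cases we clip it to $[0,1]$.

Walk down from $A$, moving from $B$ to $L$ with probability $\frac{\rho_B+\gamma}{1+2\gamma}$ and to
$R$ with probability $\frac{1-\rho_B+\gamma}{1+2\gamma}$. The walk ends at $a_i$ with a probability
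$\pi_i>0$ that is computed along the way. Let $W=k(a_i,y)/(m\pi_i)$. Whatever the values $\rho_B$ are,
$\E[W]=f$, and so $\Pr[W>240f]\le1/240$.

Suppose now that $f\ge\mu$. Call $i$ \emph{good} if every segment containing position $i$ has density
at least $\mu/2$. The other positions are covered by disjoint segments of density below $\mu/2$, so
they contribute at most $f/2$ to $\E[W]$. For good $i$, multiplying the transition probabilities
gives
\[
\pi_i\ \ge\ (1+2\gamma)^{-h}\,\frac{k(a_i,y)}{mf}\ \ge\ \frac{k(a_i,y)}{3mf},
\]
so $W\le3f$. Therefore $f/2\le f/4+3f\Pr[W\ge f/4]$, that is, $\Pr[W\ge f/4]\ge1/12$.

Let $M$ be the largest value of $W$ in $24$ independent walks, and return $w=\max\{4M,\mu\}$. The
lower bound in \eqref{eq:valid} is automatic when $f<\mu$. In either case, \eqref{eq:valid} fails
with probability at most $0.02+24/240+(11/12)^{24}<1/3$. The factor $h^4$ in the cost consists of $h$
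for the levels, $h^2$ for the accuracy, and $h$ for the medians.
\end{proof}

With these weights, Theorems~\ref{t:main} and~\ref{t:fast} hold under (i) alone, with an extra factor
$O(\log^4n)$ in the running time. For $p>0$, Theorem~\ref{t:main} still implies \eqref{eq:old},
because $\frac p{1+p}<\frac{2p}{2+p}$. For $p=0$ the lemma is unnecessary: the cost of KDE does not
involve the threshold, so we run it with threshold zero, and (i) covers every query.

\end{document}
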